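# The Joint Law of Many Ordered Eigenvalues of the Classical Random Matrices, and When It Is Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study subsets of the ordered eigenvalues of the $M\times M$ Gaussian, uncorrelated central Wishart and null double Wishart ensembles, for every Dyson index $\beta\ge1$ and all nonnegative weight exponents. Let $g_k$ be the distance from the $k$th selected index to the nearest other selected index or end of the spectrum. When all $g_k$ exceed a constant, the centered and scaled eigenvalues are within total variation distance $C\sum_k g_k^{-c}$ of an explicit law: a Gaussian vector plus independent, universal, non-Gaussian variables. The number of eigenvalues may grow as a small power of $M$. We deduce that, for all large $M$ and every subset, the distance from the family of Gaussian laws has the exact order $\min\{1,(\sum_k\log^{-4}(1+g_k))^{1/2}\}$. In particular, $L$ eigenvalues with evenly spaced indices are asymptotically jointly Gaussian in total variation if and only if $L=o(\log^4M)$. We also find the limiting distance in the critical window.

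## 1. Introduction

Ordered eigenvalues of random matrices describe the variances of principal components, the gains of the eigenchannels of a multiple-antenna link, and the levels of a complex quantum system. Many procedures use several of them at once, and so depend on their joint law.

In finite dimension, Chiani and Zanella [1] expressed the joint density of any subset $\lambda_{i_1},\dots,\lambda_{i_L}$ of the eigenvalues of the complex ensembles through a tensor pseudo-determinant. For the ensembles considered here it is a sum of $M!/\prod_k(i_k-i_{k-1}-1)!$ determinants, from which the shape of the law is hard to read. Recursions for single marginals are given in [2].

In large dimension, Gustavsson [3] proved that a fixed number of well separated GUE eigenvalues are asymptotically jointly Gaussian. This was extended to the GOE and GSE [4], to complex Wishart matrices [5], and to general $\beta$-ensembles [6]. Finer information on eigenvalue counts comes from Fisher–Hartwig asymptotics, available for $\beta=2$ [7] and for the circular $\beta$-ensemble [8]; see also [9] for the Airy and sine processes. To our knowledge, all these results concern a fixed number of eigenvalues or singularities.

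The goal of this paper is to describe the joint law when the size of the subset is unrestricted. For the classical ensembles with $\beta\ge1$ specified in Section 2, the contributions are as follows.

- We give an explicit approximation in total variation for the centered law of every sparse subset. The error is a sum of negative powers of the index gaps, and the constants depend only on $\beta$. Soft edges, hard edges and all aspect ratios are included.
- For large $M$ we determine, up to constants, the distance of every subset from the Gaussian laws.
- When the gaps tend to infinity we find this distance asymptotically. For evenly spaced indices it passes from $0$ to $1$ when $L$ is of order $\log^4M$.

The proof uses several known ideas.

- Lemma 3.1 applies the moment method of Bourgade, Mody and Pain [6] in a frame attached to one eigenvalue. This removes all factors $\log M$ from estimates at a fixed index, a problem treated for the GUE by Tao [10].
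- Lemma 3.4 is a local form of the homogenization of Dyson Brownian motion [11, 12], which was applied to single eigenvalues in [14]. We use the observable of [13], the local dynamics of [15], and monotonicity of gaps (compare [16]).
- Stein's method was applied to $\beta$-ensembles in [17, 20].
- The non-Gaussian variables come from the circular Jacobi ensemble [18].

Throughout, $c,C$ and the constants in $\lesssim$, $\asymp$, $O(\cdot)$ depend only on $\beta$, unless a subscript indicates otherwise. We write $\|\cdot\|_p$ for the $L^p$ norm, $d_{TV}$ for total variation distance, $W_1$ for the Euclidean Wasserstein distance, and $\hat\imath=\min(i,M+1-i)$. Eigenvalues are listed in increasing order.

Section 2 states the results. Section 3 proves the main theorem, and Section 4 applies it to Gaussian approximation. Section 5 specializes to Wishart matrices, and Section 6 concludes.

## 2. Main results

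Fix $\beta\ge1$. Let $\lambda_1<\dots<\lambda_M$ have density
$$f(\mathbf x)\propto\prod_{i<j}(x_j-x_i)^\beta\prod_j w(x_j),\qquad w'/w=-\beta\, b/a,$$
in one of the following cases, where $A,B\ge0$ are arbitrary.

1. *Gaussian:* $w=e^{-\beta x^2/2}$ on $\mathbb R$, with $a=1$, $b=x$.
2. *Wishart:* $w=x^{\beta A}e^{-\beta x}$ on $(0,\infty)$, with $a=x$, $b=x-A$.
3. *Double Wishart:* $w=x^{\beta A}(1-x)^{\beta B}$ on $(0,1)$, with $a=x(1-x)$, $b=(A+B)x-A$.

Put $a_2=a''/2$, $b_1=b'$ and $c_0=b_1-a_2M$. Define $e_-<e_+$ by
$$b^2-(2b_1M-a_2M^2)a=c_0^2(x-e_-)(x-e_+).$$
On $(e_-,e_+)$ let
$$\rho(x)=\frac{c_0\sqrt{(x-e_-)(e_+-x)}}{\pi a(x)},\qquad u(x)=\frac12\log\frac{x-e_-}{e_+-x},\qquad \nu=\frac{\rho}{u'}.$$
Thus $\rho$ is the semicircle, Marchenko–Pastur or Wachter density, with total mass $M$. Let $N(x)=\int_{-\infty}^x\rho$, define $\gamma_i$ by $N(\gamma_i)=i-\frac12$, and put $\rho_i=\rho(\gamma_i)$.

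For a subset $I=\{i_1<\dots<i_L\}$, with $i_0=0$ and $i_{L+1}=M+1$, set
$$g_k=\min(i_k-i_{k-1},\,i_{k+1}-i_k),\qquad X_k=\rho_{i_k}(\lambda_{i_k}-\mathbb E\lambda_{i_k}).$$

**Definition 2.1.** Let $\xi(n)=\pi^{-1}(\theta_1+\dots+\theta_{n-1})$, where the $\theta_j$ are independent with densities proportional to $\cos^{j\beta}\theta$ on $(-\pi/2,\pi/2)$. Put
$$n_k=4\lfloor g_k^{1/20}\rfloor+1,\qquad u_k=u(\gamma_{i_k}),\qquad \nu_k=\nu(\gamma_{i_k}),$$
and define the matrix $\mathbf\Gamma$ by
$$\pi^2\beta\,\Gamma_{kk}=\log\frac{4\pi\nu_k}{n_k},\qquad \pi^2\beta\,\Gamma_{kl}=\log\coth\frac{|u_k-u_l|}2\quad(k\ne l).$$

**Theorem 2.1.** There are $c,C,g_*>0$, depending only on $\beta$, with the following property. If all $g_k\ge g_*$, then $\mathbf\Gamma$ is positive definite and
$$d_{TV}(\mathbf X,\ \mathbf G+\boldsymbol\xi)\le C\sum_{k=1}^L g_k^{-c},$$
where $\mathbf G\sim\mathcal N(0,\mathbf\Gamma)$, $\xi_k$ has the law of $\xi(n_k)$, and $\mathbf G,\xi_1,\dots,\xi_L$ are independent.

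*Proof.* See Section 3.

Let $d_G(I)$ be the infimum of the total variation distances between $(\lambda_i)_{i\in I}$ and all Gaussian laws on $\mathbb R^L$. Put
$$\Theta(I)=\Big(\sum_{k=1}^L\frac1{\log^4(1+g_k)}\Big)^{1/2}.$$

**Theorem 2.2.** For $M\ge M_0(\beta)$ and every subset $I$,
$$c\min\{1,\Theta(I)\}\le d_G(I)\le C\min\{1,\Theta(I)\}.$$

For the sharp form, let $\mathbf\Lambda=\pi^2\beta\operatorname{Cov}(\mathbf G+\boldsymbol\xi)$ and
$$c_\beta=\beta^2\sum_{j,l\ge1}\frac1{(2l+j\beta)^4},\qquad \varsigma^2=6c_\beta^2\sum_{k,l}\big((\mathbf\Lambda^{-1})_{kl}\big)^4.$$

**Theorem 2.3.** Along any sequence with $\min_kg_k\to\infty$, we have $\varsigma\asymp\Theta(I)$ and
$$d_G(I)=\operatorname{erf}(\varsigma/\sqrt8)+o(1).$$
If $L<M$, $i_k=\lfloor kM/(L+1)\rfloor$ and $L/\log^4M\to y\in[0,\infty]$ as $M\to\infty$, then
$$d_G(I)\to\operatorname{erf}\big(\tfrac12c_\beta\sqrt{3y}\big).$$

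Theorems 2.2 and 2.3 are proved in Section 4.

## 3. Proof of Theorem 2.1

We first establish estimates around one eigenvalue. We then resample a window around each selected eigenvalue, which splits it into a smooth average and an independent universal variable. Finally we show that the averages are jointly Gaussian. We may assume that $M$ and all $g_k$ are large.

### 3.1. Estimates at a fixed index

Let $\Delta=e_+-e_-$ and $\kappa(z)=\min_\pm|z-e_\pm|$. For $\eta=\operatorname{Im}z>0$ put
$$s=\sum_j\frac1{\lambda_j-z},\qquad m=\int\frac{\rho(x)\,dx}{x-z},\qquad S=s-m,\qquad J=\operatorname{Im}m.$$
Then $m=R-b/a$, where $R=r/a$ and $r=c_0\sqrt{(z-e_-)(z-e_+)}\sim c_0z$. In each case $\operatorname{Im}(b/a)\ge0$, so $J\le\operatorname{Im}R$.

The polynomial $a$ has at most one zero on each side of the support. Hence, if $x'$ lies between $x\in(e_-,e_+)$ and its nearest edge,
$$\frac{|\rho'|}\rho\lesssim\frac1\kappa,\qquad \sqrt{\frac{\kappa(x')}{\kappa(x)}}\lesssim\frac{\rho(x')}{\rho(x)}\lesssim\sqrt{\frac{\kappa(x)}{\kappa(x')}},\qquad \min(N,M-N)\asymp\kappa\rho\asymp\nu. \tag{3.1}$$
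The last relation follows by integrating the others. Similarly, for $z=x+\mathrm i\eta$,
$$\begin{aligned}
&|R|\asymp\rho(x),\quad |R'|+|(b/a)'|\lesssim\rho(x)/\kappa(x)&&(\eta\lesssim\kappa(x)),\\
&|R|\gtrsim\rho(x)\sqrt{\kappa(x)/\eta}&&(\kappa(x)\le\eta\le\Delta),\\
&|R|\ge J\gtrsim M/\eta&&(\eta\ge\Delta).
\end{aligned}\tag{3.2}$$
For the bound on $(b/a)'$, use $\operatorname{Im}(b/a)\le|R|$ at height $\kappa(x)$.

Let $\Omega_i=\{x:\rho_i|x-\gamma_i|\le2\sqrt{\hat\imath}\}$.

**Lemma 3.1.** (i) If $\operatorname{Re}z\in[e_--\eta,e_++\eta]$, then $\|S(z)\|_p\lesssim\sqrt p/\eta$.

(ii) Let $\hat\imath\ge C$, $\operatorname{Im}z_0=\eta$ and $|\operatorname{Re}z_0|\le\eta+2\sqrt{\hat\imath}/\rho_i$. Then $\|\mathbf 1_{\lambda_i\in\Omega_i}S(\lambda_i+z_0)\|_p\lesssim_p1/\eta$.

*Proof.* For a vector field $\psi$ put $\delta\psi=\sum_j(\partial_j\psi_j+\psi_j\partial_j\log f)$, so that
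$$\mathbb E[\Phi\,\delta\psi]=-\mathbb E[\psi\cdot\nabla\Phi].\tag{3.3}$$
There are no boundary terms for the fields we use: $f$ vanishes at collisions, and $\psi_j$ vanishes where $a(\lambda_j)=0$. Take
$$\psi^z_j=\frac{a(\lambda_j)}{a(z)(\lambda_j-z)},\qquad\text{so that}\qquad |\psi^z_j|\lesssim1/\eta.$$
Since $\deg a\le2$ and $\deg b\le1$, direct computation gives
$$\delta\psi^z=-\tfrac\beta2(P+\epsilon),\qquad P=S(S+2R),\qquad \epsilon=\big(\tfrac2\beta-1\big)\big(s'-a_2M/a\big).\tag{3.4}$$

Let $D=\min(|S|,|S+2R|)$. Then $|P|\asymp D(D+|R|)$. Also $\operatorname{Im}s\le J+D$, because $\operatorname{Im}(m-2R)\le0$. As $|a_2|M\le c_0$, we get
$$|\epsilon|\lesssim\frac{J+D}\eta+\frac{|R|}{\kappa(z)},\qquad |\psi^z\cdot\nabla P|+|\psi^z\cdot\nabla\bar P|\lesssim\frac{(D+|R|)(D+J)}{\eta^2}.$$
Define $d\ge0$ by $d(d+|R|)=\|P\|_{2q}$, so that $\|D\|_{2q}\lesssim d$. With $\Phi=P^{q-1}\bar P^q$, (3.3) and Hölder's inequality give
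$$d(d+|R|)\lesssim\frac{|R|}{\kappa(z)}+\frac{\sqrt q}\eta\sqrt{(d+|R|)(d+J)}.$$
Thus, for every $z$ in the upper half-plane,
$$\eta\|D\|_{2q}\lesssim\sqrt q,\qquad \eta\|D\|_{2q}\lesssim_q\frac\eta{\kappa(z)}+\sqrt{\frac J{|R|}}+\frac1{\eta|R|}.\tag{3.5}$$

For (i) it remains to show $|S|\lesssim|S+2R|$. We have $|S+2R|\ge\operatorname{Im}R\ge J$. If $\eta\ge\Delta$, then $|S|\le2M/\eta\lesssim J$. If $\eta\le\Delta$, the support subtends an angle $\alpha\gtrsim1$ at $z$, and $\arg R\in[\alpha/2,\pi-\alpha/2]$. Hence $|R|\lesssim\operatorname{Im}R$, which suffices.

For (ii) take $z=\lambda_i+z_0$. Multiply $\Phi$ by $\chi(\lambda_i)^{4q}$, where $\chi$ is a cutoff equal to $1$ on $\Omega_i$ and supported in the doubled interval. On its support, the distances from $z$ to $e_\pm$ and to the zeros of $a$ are comparable to those from $\gamma_i+\mathrm i\eta$. In particular $|R(z)|\asymp R_0:=|R(\gamma_i+\mathrm i\eta)|$. Three new terms appear:
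$$|\partial_z\psi_i^z|\lesssim\eta^{-2},\qquad |\psi_i^z\partial_zP|\lesssim(D+R_0)^2\eta^{-2},\qquad |\psi_i^z\chi'|\lesssim R_0/\eta.$$
Define $d$ now by $d(d+R_0)=\|\chi^2P\|_{2q}$. The same argument gives $d(d+R_0)\lesssim_q(d+R_0)/\eta+\eta^{-2}$. Hence $\|\chi^2S\|_{2q}\lesssim d\lesssim_q1/\eta$. ∎

Let $\mu=\sum_j\delta_{\lambda_j}-\rho\,dx$ and $h(E)=N(E)-\#\{j:\lambda_j\le E\}$. For $z=E+\mathrm i\eta$ put
$$H(z)=\frac1\pi\int_\eta^\infty\operatorname{Re}S(E+\mathrm iy)\,dy=\frac1\pi\int\arctan\frac{x-E}\eta\,\mu(dx).$$
Since $\frac\pi2\operatorname{sgn}y-\arctan y-\frac y{1+y^2}=O(\frac1{1+y^2})$, we have
$$|\nabla H|=|S|/\pi,\qquad |h(E)-H(z)|\lesssim\eta|S(z)|+\eta J(z).\tag{3.6}$$
When $i$ is fixed we use the local coordinates $x_j=\rho_i(\lambda_{i+j}-\lambda_i)$.

**Lemma 3.2.** Let $\ell=\gamma_1-e_-$. Then $\Pr(\lambda_1<e_--y\ell)\lesssim1/y$, and likewise at $e_+$. For $p\ge1$, $\hat\imath\ge C$ and $|j|\le\sqrt{\hat\imath}$,
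$$\big\|\max_l|\lambda_l-e_-|\big\|_p\lesssim p\Delta,\qquad\|\rho_i(\lambda_i-\gamma_i)\|_p\lesssim p\log\hat\imath,\qquad \|x_j-j\|_p\lesssim p\log(2+|j|).$$

*Proof.* Let $t\ge C\ell$ be such that $e_--t$ is in the domain of $w$. Put $E_0=e_--t/2$ and $\Upsilon=t|R(E_0)|$. In the domain to the left of $e_-$, the functions $m$ and $b/a$ are nondecreasing, $m$ is convex, and $R(e_-)=0$. Therefore
$$\Upsilon\ge t|R(e_--\ell/2)|\gtrsim t\rho_1\asymp t/\ell,\qquad m'(E_0)\le2\Upsilon/t^2.$$

Take $E\in[e_--2t,e_--t]$ and $\eta=t\Upsilon^{-2/3}$. Then $|R(z)|\gtrsim\Upsilon/t$ and $J\le\eta m'(E_0)$, so (3.5) gives $\|\eta\operatorname{Im}s\|_6\lesssim\Upsilon^{-1/3}$. An eigenvalue within $\eta$ of $E$ forces $\eta\operatorname{Im}s\ge\frac12$. Hence $[e_--2t,e_--t]$ contains an eigenvalue with probability $O(\Upsilon^{2/3-2})$. Summing over dyadic $t$ proves the first claim.

The density $f$ is log-concave. By Borell's lemma, an affine function $W$ of $\boldsymbol\lambda$ with $\Pr(|W|\le y)\ge0.9$ satisfies $\|W\|_p\lesssim py$. So it suffices to prove the three remaining bounds with probability $0.9$. The first is now clear.

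Choose $t=C\ell$ so that $\lambda_1\ge e_--t$ with probability $0.99$, and let $z_1=e_-+\mathrm it$. On this event $|h(e_-)|\le2t\operatorname{Im}s(z_1)$. By (3.1), $tJ(z_1)\lesssim1$. Lemma 3.1 and (3.6) then give $|H(z_1)|\lesssim1$ with probability $0.98$.

For $E\ge\gamma_1$ in the left half of the support, join $z_1$ to $E+\mathrm i/\rho(E)$ by going up, across and down. By (3.1) the path can be chosen with $\int|dz|/\eta\lesssim\log(2+N(E))$. Hence $|h(E)|\lesssim\log(2+N(E))$ with probability $0.95$. The right half is symmetric. Applying this at the points where $N(E)=i\pm C\log\hat\imath$ gives the second bound.

Finally, join $\lambda_i+\mathrm i/\rho_i$ to $\lambda_i+(y+\mathrm i)/\rho_i$ in the same way, where $|y|\le2\sqrt{\hat\imath}$. By Lemma 3.1(ii),
$$\big\|\mathbf 1_{\lambda_i\in\Omega_i}\big(h(\lambda_i+y/\rho_i)-h(\lambda_i)\big)\big\|_2\lesssim\log(2+|y|).$$
On this event $N(\lambda_i+y/\rho_i)-N(\lambda_i)=y+O(1)$. Taking $y=j\pm C\log(2+|j|)$ gives the third bound. ∎

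From now on $K$ is a large integer with $K\le\hat\imath^{1/20}$, and $\varphi=K^{1/200}$. We call an event *overwhelming* if its probability is $1-O_p(K^{-p})$ for every $p$. Define
$$F(x)=\beta\sum_{|l|>2K}\frac1{x-x_l}-\frac\beta{\rho_i}\,\frac ba\Big(\lambda_i+\frac x{\rho_i}\Big),\qquad F_0(x)=\beta\log\frac{2K-x}{2K+x}.$$

**Lemma 3.3.** (i) With overwhelming probability, $|F-F_0|\le\sqrt\varphi/K$ on $[-3K/2,3K/2]$.

(ii) If $\hat\imath\ge C$, adding $y/\rho_i$ to the coordinate $\lambda_i$ changes the law of $\boldsymbol\lambda$ by $O(|y|+1/\hat\imath)$ in total variation.

*Proof.* Suppose $\lambda_i\in\Omega_i$, $1\le y\le\sqrt{\hat\imath}$, $|x|\le2y$ and $z=\lambda_i+\mathrm iy/\rho_i$. We have $s+b/a=S+R$, and $\operatorname{Re}R=0$ on the support. So (3.2) gives
$$-\frac1{\rho_i}\frac ba\Big(\lambda_i+\frac x{\rho_i}\Big)=\sum_l\frac{x_l}{x_l^2+y^2}+O\Big(\frac{|S(z)|}{\rho_i}+\frac y{\hat\imath}\Big),\tag{3.7}$$
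$$\sum_l\frac y{x_l^2+y^2}\lesssim1+\frac{|S(z)|}{\rho_i}.\tag{3.8}$$

(i) Insert (3.7) with $y=K$ into $F$. For $|l|>K^2$ the two summands combine to $O(K/x_l^2)$. Their sum is $O(1/K)$, by (3.8) with $y=K^2$. For $|l|\le K^2$, Lemma 3.2 lets us replace $x_l$ by $l$ at total cost $O(\varphi^{1/4}/K)$. The odd sum then vanishes, and the other sum is $F_0+O(1/K)$.

(ii) Let $\omega$ be a smooth even cutoff, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put
$$\chi=\omega\big(\rho_i(\lambda_i-\gamma_i)/\sqrt{\hat\imath}\big),\qquad \Xi=1+|S(\lambda_i+\mathrm i/\rho_i)|/\rho_i.$$
By (3.7) and (3.8), there are $O(\Xi)$ points $x_l$ in $[-3,3]$. The force exerted on $[-2,2]$ by the weight and by all other points is also $O(\Xi)$.

Apply $\mathbb E\delta\psi=0$ to $\psi_{i+j}=\chi\operatorname{sgn}(j)\omega(x_j)/\rho_i$, with $\psi_i=0$. Symmetrize over pairs in $[-3,3]$, noting that $\omega\operatorname{sgn}-\operatorname{sgn}$ is Lipschitz and that $\operatorname{sgn}$ is nondecreasing. This gives
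$$\mathbb E\,\chi\sum_{0<|x_j|\le3}|x_j|^{-1}\lesssim\mathbb E\,\chi\,\Xi^2\lesssim1.$$
Hence $\int|\partial_i(\chi f)|\lesssim\rho_i$. Since $\mathbb E(1-\chi)\lesssim1/\hat\imath$, the claim follows. ∎

### 3.2. Resampling a window

In this subsection $\eta=K^{9/10}$, $T=\eta/(\pi\beta)$ and $p_\sigma(x)=\sigma/(\pi(x^2+\sigma^2))$. Let $\bar p_j$, $|j|\le K$, be the probability weights proportional to $p_\eta(j)$.

Consider ordered systems $(x_j(t))_{|j|\le2K}$ in which the points with $|j|>K$ are frozen and the others satisfy
$$dx_j=\sqrt2\,dB_j+\Big(\beta\sum_{l\ne j}\frac1{x_j-x_l}+d_j(t)\Big)dt,\tag{3.9}$$
with adapted drifts $d_j$. There are no collisions when $\beta\ge1$. Indeed, for $d=0$ the invariant density vanishes at least linearly at the boundary, which therefore has zero capacity. Bounded drifts are covered by Girsanov's theorem.

Call the system *regular* if, with overwhelming probability,
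$$|x_j(t)-j|\le\varphi,\qquad |d_j(t)-F_0(j)|\le\varphi/K\qquad\text{for all }j\text{ and }t\le T.\tag{3.10}$$

**Lemma 3.4.** Let $x,y$ be regular systems driven by the same Brownian motions. Let $\mathcal E$ be the event that both satisfy (3.10). Then
$$\mathbb E\,\mathbf 1_{\mathcal E}\Big|x_0(T)-y_0(T)-\sum_j\bar p_j\big(x_j(0)-y_j(0)\big)\Big|\lesssim K^{-1/100}.$$

*Proof.* Stop all processes when (3.10) first fails. Interpolate the initial data and the drifts linearly, obtaining systems $x^\alpha$, $0\le\alpha\le1$. The difference of two of them solves a linear equation with nonnegative jump rates. The maximum principle gives $\max_j|x^\alpha_j-x_j^{\alpha'}|\le4\varphi|\alpha-\alpha'|$, and so $|x_j^\alpha-j|\le5\varphi$.

Almost surely, for almost every $\alpha$ there is no collision, and there we may differentiate in $\alpha$. Fix $\alpha$ and drop it from the notation. Let $U(s,t)$ be the Markov propagator of
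$$\dot v_j=\beta\sum_{l\ne j}\frac{v_l-v_j}{(x_j-x_l)^2}\quad(|j|\le K),\qquad \dot v_j=0\quad(|j|>K).\tag{3.11}$$
By Duhamel's formula, $\partial_\alpha x_0^\alpha(T)=v_0(T)+O(\varphi T/K)$, where $v(0)$ is the difference of the initial data. It suffices to estimate $v_0(T)$ uniformly in $\alpha$.

*Step 1: smooth averages.* Let $v$ be an adapted solution of (3.11) on $[s,t]$ with $|v_j|\le1$. We claim that, for $|E|\le\eta$ and $\varphi\le\sigma\le\eta$,
$$\sum_jp_\sigma(j-E)v_j(t)=\sum_jp_{\sigma+\pi\beta(t-s)}(j-E)v_j(s)+O_{L^2}\big(\varphi/\sigma+\varphi K^{-1/10}\big).\tag{3.12}$$

At time $\tau$ put $\sigma_\tau=\sigma+\pi\beta(t-\tau)$, $z=E+\mathrm i\sigma_\tau$ and $g(x)=\omega(4x/K)p_{\sigma_\tau}(x-E)$. Since $g$ vanishes near the frozen points, Itô's formula shows that $\sum_jv_jg(x_j)$ has drift
$$\sum_jv_j\Big((\partial_\tau g+g''+d_jg')(x_j)+\beta\sum_{l\ne j}g[x_j,x_j,x_l]\Big),$$
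where the bracket is a second divided difference.

Removing the cutoff changes this by $O(1/K)$. Without the cutoff, $\pi g=\operatorname{Im}(x-z)^{-1}$, and the first and last terms add up to
$$\frac\beta\pi\operatorname{Im}\Big[\frac1{(x_j-z)^2}\Big(\sum_{l\ne j}\frac1{x_l-z}-\mathrm i\pi\Big)\Big].$$
The inner difference is $O(\varphi/\sigma_\tau+|z|/K)$, and $|d_j|\lesssim(|j|+\varphi)/K$. So the whole drift is $O(\varphi\sigma_\tau^{-2}+|z|/(K\sigma_\tau))$. The martingale part has quadratic variation $O(\int\sigma_\tau^{-3}d\tau)=O(\sigma^{-2})$. Integrating, and replacing $g(x_j)$ by $p_{\sigma_\tau}(j-E)$ at both ends, proves (3.12).

*Step 2: partial sums of a row of $U$.* Let $s\le T/2$ and $|l|\le K$, and start (3.11) from $v_j(s)=\mathbf 1_{j\ge l}$. The solution stays in $[0,1]$. It also stays nondecreasing in $j$. Indeed, the rates decrease with distance, so the differences $v_{j+1}-v_j$ of moving points satisfy linear equations with nonnegative off-diagonal coefficients.

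Take $\sigma=\eta^{1/3}$. Up to $O(\eta^{-1/3})$, monotonicity places $v_0(T)$ between the averages in (3.12) with $E=-\eta^{2/3}$ and $E=\eta^{2/3}$. Therefore
$$\sum_{j\ge l}U_{0j}(s,T)=\sum_{j\ge l}p_{\pi\beta(T-s)}(j)+O_{L^2}(\varphi K^{-1/10}).\tag{3.13}$$

*Step 3: regularity of the row.* Let $q(s)=(U_{0j}(s,T))_{|j|\le K}$, and let $|\cdot|$ be the Euclidean norm. Let $\Pi_b$ average over consecutive blocks with lengths between $b$ and $2b$, where $\varphi\le b\le K$. The backward equation gives
$$\partial_s|q|^2\ge2\beta\sum_{j<l}\frac{(q_j-q_l)^2}{(x_j-x_l)^2}\gtrsim\frac{|q-\Pi_bq|^2}b\ge\frac{|q|^2-1/b}b.$$
With $b=T/\varphi$ and $|q(T)|=1$, this yields $|q(T/2)|^2\lesssim\varphi/T$. Integrating the same inequality, for any admissible $b$,
$$\int_0^{T/2}|q-\Pi_bq|^2ds\lesssim b\varphi/T.$$

Choose $b=TK^{-3/50}$, and consider the $O(K^{4/50})$ blocks that meet $|j|\le TK^{1/50}$. On their union, the $\ell^1$ norm of $q-\Pi_bq$ has time average $O(\varphi K^{-1/50})$, by Cauchy–Schwarz. By (3.13), their masses differ from the Poisson masses by $O_{L^2}(\varphi K^{-1/50})$ in total. The Poisson kernel is within $O(b/T)$ of its block averages in $\ell^1$, and has mass $1-O(K^{-1/50})$ on these blocks. The full row of $U$ is a probability vector, so
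$$\frac2T\int_0^{T/2}\mathbb E\,\mathbf 1_{\mathcal E}\sum_j\big|U_{0j}(s,T)-p_{\pi\beta(T-s)}(j)\big|\,ds\lesssim\varphi K^{-1/50}.\tag{3.14}$$

*Step 4.* Return to the solution $v$ started from the difference of the initial data, so that $|v_j|\le2\varphi$. Write $v_0(T)=\sum_jU_{0j}(s,T)v_j(s)$ and average over $s\le T/2$. Apply (3.14), and then (3.12) on $[0,s]$. This gives $v_0(T)=\sum_j\bar p_jv_j(0)+O_{L^1}(\varphi^2K^{-1/50})$ on $\mathcal E$. ∎

We now resample the eigenvalues $\lambda_{i+j}$, $|j|\le K$, keeping the others fixed. We do this by running the Langevin dynamics of their conditional law for time $T$ in the local coordinates. This is (3.9) with $d_j=F(x_j)$. It preserves the law $f$. Call the new configuration $\boldsymbol\lambda'$.

**Lemma 3.5.** Let $n=4K+1$. There is a variable $\zeta$, depending only on the Brownian motions and on independent auxiliary randomness, such that
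$$\mathbb E\Big|\rho_i\Big(\lambda_i'-\sum_j\bar p_j\lambda_{i+j}\Big)-\zeta\Big|\lesssim K^{-c},\qquad W_1\big(\zeta+G',\,\xi(n)\big)\lesssim K^{-c}.$$
Here $G'$ is an independent centered Gaussian variable with variance $(\pi^2\beta)^{-1}\log\frac n{4\pi\eta}$.

*Proof.* Take the circular $\beta$-ensemble of $n$ points on a circle of length $n$. Label the periodic lifts $y_j$ in increasing order, starting from a uniformly chosen point. Put
$$\bar y=\frac1n\sum_{|j|\le2K}y_j,\qquad Y_j=y_j-j-\bar y.$$
The sequence $Y$ is periodic and stationary, and $Y_0=-n^{-1}\sum_{j=1}^{n-1}(y_j-y_0-n/2)$. The Morris integral [19, Chapter 4] gives
$$\mathbb Ee^{tY_0}=\prod_{j=1}^{n-1}\frac{\Gamma(1+j\beta/2)^2}{|\Gamma(1+j\beta/2+\mathrm it/2\pi)|^2}=\prod_{j=1}^{n-1}\prod_{l\ge1}\Big(1+\frac{t^2}{\pi^2(2l+j\beta)^2}\Big).\tag{3.15}$$
The $j$th factor equals $\mathbb Ee^{t\theta_j/\pi}$. So each $Y_j$ has the law of $\xi(n)$. By (3.15) it is sub-Gaussian with variance proxy
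$$\operatorname{Var}\xi(n)=(\pi^2\beta)^{-1}\log n+O(1).$$

Translate so that $y_{2K}=2K$. Resample the points $|j|\le K$, and with them their periodic images, by the stationary Langevin dynamics with the same Brownian motions. This is (3.9) with $d_j=\beta\sum_{|l|>2K}(y_j-y_l)^{-1}$, summed symmetrically. Define
$$\zeta=y_0(T)-\sum_j\bar p_jy_j(0).$$

Both systems are regular. At integer times, stationarity together with Lemma 3.2 or (3.15) controls all positions relative to a frozen point. Between these times we use the Lyons–Zheng decomposition: by reversibility, an increment of a linear function of the system is the mean of a forward and a backward Brownian increment. The positions are thus within $\sqrt\varphi$ of the lattice with overwhelming probability. The drift condition follows from Lemma 3.3(i) for $x$, and by direct summation for $y$.

Lemma 3.4 now proves the first claim. The complement of $\mathcal E$ contributes a negligible amount, since the moving points stay between their frozen neighbors.

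Apply the same argument with an independent circular ensemble in place of $x$. By the Lyons–Zheng decomposition, its center of mass moves by $O_{L^2}(\sqrt{T/K})$. Hence
$$W_1\big(\zeta+\bar Y,\ \xi(n)\big)\lesssim K^{-c},$$
where $\bar Y$ is an independent copy of $\sum_j\bar p_jY_j$.

It remains to show that $\bar Y$ is nearly Gaussian. Let $\hat Y_k=n^{-1}\sum_{|j|\le2K}Y_je^{2\pi\mathrm ikj/n}$ and $k_0=\lceil K^{1/9}\rceil$. Replacing $\bar p$ by the periodized Poisson kernel gives
$$\bar Y=2\operatorname{Re}\sum_{k=1}^{k_0}e^{-2\pi k\eta/n}\hat Y_k+O_{L^1}(K^{-c}).$$
If $\vartheta$ is independent and uniform on $[0,1]$, the points $j+Y_j+\vartheta$ form a circular ensemble. By Taylor expansion, its $k$th power sum is
$$\sum_{|j|\le2K}e^{2\pi\mathrm ik(j+Y_j+\vartheta)/n}=2\pi\mathrm ik\hat Y_k+O_{L^1}(k^2\varphi^2/n).$$
Webb [20] proved that, for $k_0=o(n^{2/7})$, the first $k_0$ power sums are within $O(k_0^{7/2}/n)$ in $W_1$ of independent complex Gaussians with variances $2k/\beta$. So $\bar Y$ is within $O(K^{-c})$ in $W_1$ of a centered Gaussian with variance
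$$\sum_{k\ge1}\frac{e^{-4\pi k\eta/n}}{\pi^2\beta k}=\frac1{\pi^2\beta}\log\frac n{4\pi\eta}+O(\eta/n).\qquad∎$$

### 3.3. The averages are jointly Gaussian

For each $k$ take $K_k=\lfloor g_k^{1/20}\rfloor$, with the corresponding scale $\eta_k$ and weights $\bar p^{\,k}_j$. Put
$$\bar X_k=\rho_{i_k}\sum_j\bar p^{\,k}_j(\lambda_{i_k+j}-\mathbb E\lambda_{i_k+j}).$$
Let $\tilde X_k$ be the same sum with each $\lambda_{i_k+j}$ replaced by its nearest point in $\Omega_{i_k}$. By Lemma 3.2, $\|\tilde X_k-\bar X_k\|_2\lesssim1/g_k$.

Let $\mathbf\Sigma$ agree with $\mathbf\Gamma$ off the diagonal, and set $\pi^2\beta\,\Sigma_{kk}=\log(\nu_k/\eta_k)$. Thus $\mathbf\Sigma$ is $\mathbf\Gamma$ plus the diagonal matrix of the variances of the variables $G'$ in Lemma 3.5.

**Lemma 3.6.** As quadratic forms, $\pi^2\beta\,\mathbf\Gamma\ge\operatorname{diag}\big(\log(cg_k/n_k)\big)$.

*Proof.* The Green function of the strip $|\operatorname{Im}u|<\pi/2$ is
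$$\log\Big|\cosh\tfrac{u-\bar u'}2\Big/\sinh\tfrac{u-u'}2\Big|.$$
By (3.1), the discs with centers $u_k$ and radii $\varepsilon_k=c'g_k/\nu_k$ are disjoint and lie in the strip. The Green energies of the uniform measures on their boundaries form a positive semidefinite matrix. By the mean value property, its off-diagonal entries are those of $\pi^2\beta\mathbf\Gamma$, and its diagonal entries are $\log(2/\varepsilon_k)$. ∎

**Lemma 3.7.** There are vector fields $\Psi^k$ such that
$$\|\delta\Psi^k+\bar X_k\|_2\lesssim g_k^{-c},\qquad \|\Psi^k\cdot\nabla\tilde X_l-\Sigma_{kl}\|_2\lesssim(g_kg_l)^{-c}.$$

*Proof.* Write $i=i_k$, $K=K_k$, $\eta=\eta_k$ and $z_k=\lambda_i+\mathrm i\eta/\rho_i$. With $\chi$ as in Lemma 3.3(ii), define
$$\Psi^k=\frac\chi{\pi\beta}\operatorname{Re}\int_{\eta/\rho_i}^\infty\frac{\psi^z}{R(z)}\,dy,\qquad z=\lambda_i+\mathrm iy.$$

*The divergence.* We have $|\psi_i^z/R|\lesssim(\rho_iy)^{-1}(1+y/\kappa(\gamma_i))^{-1/2}$. So the terms caused by the dependence of $z$ and $\chi$ on $\lambda_i$ are $O(1/\eta+\hat\imath^{-1/2}\log\hat\imath)$. By (3.4),
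$$-\delta\Psi^k=\chi\Big(H(z_k)+\frac1{2\pi}\operatorname{Re}\int_{\eta/\rho_i}^\infty\frac{S^2+\epsilon}R\,dy\Big)+O(K^{-c}).$$

Write $s'=S'+m'$ in $\epsilon$. Lemma 3.1(ii) and Cauchy's formula bound $\chi(|S|^2+|S'|)$ by $O(y^{-2})$ in $L^2$. Since $\mu$ has total mass zero, Lemma 3.2 also gives the bound $O(M\Delta y^{-3})$. By (3.2), these terms contribute $O(1/\eta+M^{-1}\log M)$.

The remaining integrand is a constant multiple of the analytic function $(m'-a_2M/a)/R$, which is integrable at infinity. Its integral is a function of $\lambda_i$, whose derivative is bounded by the modulus of the integrand at $z_k$. By (3.2) this is $O(1/\kappa(\gamma_i))$. So the integral is constant on $\Omega_i$ up to $O(\hat\imath^{-1/2})$.

To evaluate $H(z_k)$, put
$$g(x)=\frac1\pi\arctan\frac x\eta-\frac12\operatorname{sgn}x+\frac{\eta x}{\pi(x^2+K^2)}.$$
In local coordinates, on the event $\lambda_i\in\Omega_i$, Lemma 3.1(ii) gives
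$$H(z_k)-h(\lambda_i)=\tfrac12+\int g\,d\mu+O_{L^2}(\eta/K).$$
We have $|g|\lesssim K^2/(x^2+K^2)$, so by (3.8) we may restrict to an overwhelming event. For $|x|\gtrsim K^2$ we have $|g|\lesssim\eta/x^2$, so this range is negligible, again by (3.8). On the remaining range the integral against $\rho$ is $O(K^4/\hat\imath)$, because $g$ is odd.

Since $\operatorname{sgn}x_j=\operatorname{sgn}j$, we may expand $g(x_j)$ around $j$. This gives
$$\sum_{|j|\le K^2}g(x_j)=\sum_j\bar p^{\,k}_jx_j+O(\varphi^2/\eta+\varphi\eta/K).$$
Also $h(\lambda_i)=\rho_i(\lambda_i-\gamma_i)-\frac12+O_{L^2}(\hat\imath^{-1}\log^2\hat\imath)$. Altogether,
$$-\delta\Psi^k=\chi\cdot(\bar X_k+\text{const})+O_{L^2}(K^{-c}).$$
Both $\delta\Psi^k$ and $\bar X_k$ are centered, and $\Pr(\chi\ne1)\lesssim_p\hat\imath^{-p}$. The first bound follows.

*The gradient.* Let $\mathcal C(u)=(\pi^2\beta)^{-1}\log|\coth(u/2)|$. For $x$ in the support, the substitution $z=\frac12(e_-+e_+)+\frac\Delta2\tanh u$ gives
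$$\frac{\pi\rho(x)a(x)\,dy}{(x-z)r(z)}=\frac{du}{\sinh(u-u(x))},\qquad u(\infty)=\frac{\mathrm i\pi}2.$$
Consequently
$$\Psi^k\cdot\nabla\tilde X_l=\chi\sum_j\bar p^{\,l}_j\,\mathbf 1_{\lambda_{i_l+j}\in\Omega_{i_l}}\frac{\rho_{i_l}}{\rho(\lambda_{i_l+j})}\,\mathcal C\big(u(z_k)-u(\lambda_{i_l+j})\big).$$
Let $n_-\le n_+$ be the numbers $\hat\imath_k,\hat\imath_l$ in increasing order. By (3.1), $n_+/n_-\lesssim e^{C|u_k-u_l|}$. The factors in front of $\mathcal C$ equal $1+O_{L^2}(n_-^{-1/2})$.

Suppose $|u_k-u_l|\ge1$. In every nonzero term the argument of $\mathcal C$ is $u_k-u_l+O(n_-^{-1/2})$. There $|\mathcal C|+|\nabla\mathcal C|\lesssim e^{-|u_k-u_l|}$. The error is therefore $O((n_-/n_+)^cn_-^{-1/2})=O(n_+^{-c})$.

Suppose $|u_k-u_l|<1$. Then $n_\pm\asymp\hat\imath$, and $\mathcal C=O(\log\hat\imath)$ in every nonzero term. So the factors in front may be ignored. Put $d=|i_k-i_l|$.

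If $d\ge\sqrt{\hat\imath}/2$, Lemma 3.2 shows that the argument is $(u_k-u_l)(1+O(d^{-1/2}))$ outside an event of probability $O(1/\hat\imath)$. The error is $O(d^{-c})$.

If $d<\sqrt{\hat\imath}/2$, then in the local coordinates at $i$,
$$\pi^2\beta\,\mathcal C\big(u(z_k)-u(\lambda_{i+j})\big)=\log\frac{2\nu_k}{|\mathrm i\eta-x_j|}+O(\hat\imath^{-1/2}).$$
By Lemma 3.2, replacing $x_j$ by $j$ costs $O_{L^2}((\eta+|j|)^{-1/2})$. For $k\ne l$ the average is $\log(2\nu_k/d)+O(d^{-c})$. For $k=l$ it is $\log(\nu_k/\eta)+O(K^{-c})$, because $\int p_\eta(x)\log|\mathrm i\eta-x|\,dx=\log2\eta$. Both agree with $\pi^2\beta\Sigma_{kl}$ to this accuracy.

Since $n_+\ge\max(g_k,g_l)$, and $d\ge\max(g_k,g_l)$ for $k\neq l$, the second bound follows. ∎

### 3.4. Completion of the proof

By Lemma 3.6, $\mathbf\Sigma\ge\mathbf\Gamma\ge\mathbf I$ when $g_*$ is large. Put $\sigma_k=g_k^{-c'}$ with $c'$ small, and write $\mathbf X/\sigma$ for coordinatewise division.

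Consider the Stein equation of a Gaussian law with covariance at least $\mathbf I$. For a $1$-Lipschitz test function, its solution $\Phi$ satisfies $|\nabla\Phi|\le1$ and $\|\nabla^2\Phi\|_{HS}\le1$ [21, Lemma 2]. Apply (3.3) with the field $\Psi^k/\sigma_k$ to $\partial_k\Phi(\tilde{\mathbf X}/\sigma)$, and sum over $k$. Lemma 3.7 gives
$$W_1\big(\bar{\mathbf X}/\sigma,\ \mathcal N(0,\mathbf\Sigma)/\sigma\big)\lesssim\sum_k\frac{g_k^{-c}}{\sigma_k}+\Big(\sum_{k,l}\frac{(g_kg_l)^{-2c}}{\sigma_k^2\sigma_l^2}\Big)^{1/2}\lesssim\sum_kg_k^{-c/2}.$$

Now resample the $L$ windows one after another, with independent randomness. Each step preserves $f$, and the windows are disjoint. By Lemma 3.5, after subtracting expectations, the resampled vector satisfies
$$X_k'=\bar X_k+\zeta_k+O_{L^1}(g_k^{-c}),$$
where $\bar{\mathbf X},\zeta_1,\dots,\zeta_L$ are independent. Write $\mathcal N(0,\mathbf\Sigma)$ as $\mathbf G+\mathbf G'$, and replace each $G_k'+\zeta_k$ by $\xi_k$ using Lemma 3.5. We obtain
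$$W_1\big(\mathbf X/\sigma,\ (\mathbf G+\boldsymbol\xi)/\sigma\big)\lesssim\sum_kg_k^{-c}.$$

Adding an independent standard Gaussian vector to both sides turns this into a bound in total variation. By Lemma 3.3(ii), this addition changes the law of $\mathbf X/\sigma$ by $O(\sum_k(\sigma_k+1/g_k))$. Since $\mathbf\Gamma\ge\mathbf I$, it changes the other law by $O(\sum_k\sigma_k)$. This proves Theorem 2.1. ∎

## 4. Some applications of Theorem 2.1

### 4.1. The first correction to the Gaussian law

Suppose that all gaps are large. By Lemma 3.6 we may write $\mathbf G+\boldsymbol\xi=\mathbf G_0+\mathbf V$, where $\mathbf G_0$ is Gaussian and $\mathbf G_0,V_1,\dots,V_L$ are independent. Each $V_k$ is $\xi_k$ plus a Gaussian variable, and
$$s_k^2:=\operatorname{Var}V_k=(\pi^2\beta)^{-1}\log g_k+O(1)\ge4\operatorname{Var}\xi_k.$$

Let $\varrho_k$ be the density of $V_k/s_k$ relative to the standard normal law. Its coefficients in the Hermite polynomials $\mathrm{He}_r$ are the Taylor coefficients of $\Phi_k(t/s_k)$, where
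$$\Phi_k(t)=e^{-t^2\operatorname{Var}\xi_k/2}\,\mathbb Ee^{t\xi_k}.$$
By (3.15), $|\Phi_k(t)|\le e^{|t|^2\operatorname{Var}\xi_k}$ on $\mathbb C$, and for $|t|\le1$,
$$\Phi_k(t)=1-\Big(\frac{c_\beta}{2\pi^4\beta^2}+O(n_k^{-2})\Big)t^4+O(|t|^6).$$
The map $\mathrm{He}_r\mapsto t^r$ is an isometry into $L^2(\mathbb C,\pi^{-1}e^{-|t|^2})$. Hence
$$\varrho_k=1+Q_k+O_{L^2}(s_k^{-6}),\qquad Q_k=-\frac{c_\beta}{2\pi^4\beta^2s_k^4}\,\mathrm{He}_4.\tag{4.1}$$

As a reference measure, replace each $V_k$ by a Gaussian variable of the same variance. Then $\mathbf Z=\mathbf G_0+\mathbf V$ has the law $\mathsf g=\mathcal N(0,\mathbf\Lambda/\pi^2\beta)$. The density of $\mathbf G+\boldsymbol\xi$ relative to $\mathsf g$ is
$$\mathcal R=\mathbb E\Big[\prod_k\varrho_k(V_k/s_k)\,\Big|\,\mathbf Z\Big].$$
Put $Q=\mathbb E[\sum_kQ_k(V_k/s_k)\mid\mathbf Z]$, which lies in the fourth Wiener chaos. The variables $\mathbb E[V_k/s_k\mid\mathbf Z]$ have covariances $\pi^2\beta s_ks_l(\mathbf\Lambda^{-1})_{kl}$. It follows that $\|Q\|_2=\varsigma$.

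Conditioning is a contraction, so $\varsigma\lesssim\Theta$. For the converse, note that $\operatorname{Var}Z_k\lesssim\log\hat\imath_k$. If $g_k\gtrsim\hat\imath_k$, this is $O(\log g_k)$. Otherwise some $l$ has $|i_k-i_l|=g_k$ and $|u_k-u_l|\asymp g_k/\nu_k$, and then $\operatorname{Var}(Z_k-Z_l)\lesssim\log g_k$. In both cases the conditional variance of $Z_k$ given the other coordinates is $O(\log g_k)$. Thus $(\mathbf\Lambda^{-1})_{kk}\gtrsim1/\log g_k$, and
$$\varsigma\asymp\Theta.\tag{4.2}$$

### 4.2. Proof of Theorem 2.2

*Small $\Theta$.* Suppose $\Theta\le\Theta_0$, a small constant. Then all gaps are large, and the error in Theorem 2.1 is $O(\Theta^2)$. By (4.1) and independence,
$$\mathcal R=1+Q+O_{L^2}(\Theta^{3/2}).$$
This proves the upper bound.

Let $\mathsf g'$ be another Gaussian law. In coordinates where $\mathsf g$ is standard, let $\varepsilon$ be the norm of its mean plus the Hilbert–Schmidt distance of its covariance from $\mathbf I$. After a rotation, both laws are product measures.

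If $\varepsilon$ exceeds a small constant, the product formula for the Hellinger affinity gives $d_{TV}(\mathsf g,\mathsf g')\ge c$. This suffices when $\Theta_0$ is small.

Otherwise $d\mathsf g'/d\mathsf g=1+Q'+O_{L^2}(\varepsilon^2)$, where $Q'$ has degree at most two and $\|Q'\|_2\asymp\varepsilon$. The polynomials $Q$ and $Q'$ are orthogonal. By hypercontractivity, the $L^1$ and $L^2$ norms are equivalent on polynomials of degree four. Therefore
$$d_{TV}(\mathbf X,\mathsf g')\ge c(\varsigma+\varepsilon)-C(\Theta^{3/2}+\varepsilon^2)\gtrsim\Theta.$$

It remains to prove $d_G(I)\ge c$ when $\Theta>\Theta_0$. Passing to a subset cannot increase $d_G$. There are three cases.

*All gaps exceed a large constant.* Consider the initial segments of $I$. Adding one index increases $\Theta^2$ by at most $2\max_k\log^{-4}(1+g_k)\le\Theta_0^2/2$. So some segment has $\Theta\in[\Theta_0/2,\Theta_0]$, and the bound above applies to it.

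*Two indices $i<i'$ are at bounded distance, and $\hat\imath$ is large.* The variable $\rho_i(\lambda_{i'}-\lambda_i)$ is positive, and has bounded mean by Lemma 3.2. A Gaussian law close to it has bounded mean. By Lemma 3.3(ii), it also has variance bounded below. It therefore gives mass at least $c$ to the negative half-line, so it cannot be arbitrarily close.

*Some $\hat\imath$ is bounded.* By symmetry suppose $i\le C$, and let $\ell=\gamma_1-e_-$. Lemma 3.1(i) and (3.6) give $\|h(\gamma_{2j})-h(\gamma_j)\|_p\lesssim\sqrt p\log j$. So, for large fixed $j$ and large $M$,
$$\Pr(\lambda_i>\gamma_{2j})\le2\exp(-cj^2/\log^2j).\tag{4.3}$$
With Lemma 3.2, this shows that $|\lambda_i-e_-|\le C\ell$ with probability $0.9$.

Take $z=e_-+\mathrm i\ell$, so that $\|\delta\psi^z\|_2\lesssim\ell^{-2}$. By (3.3), the standard deviation of $\lambda_i$ satisfies
$$\operatorname{sd}(\lambda_i)\gtrsim\ell^2|\mathbb E\psi_i^z|\ge\ell\,\mathbb E\frac{a(\lambda_i)\,\ell^2}{|a(z)|\,|\lambda_i-z|^2}.$$
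If the domain is unbounded on this side, this is at least $c\ell$. If it ends at $0$, it is at least $c\ell\operatorname{med}(\lambda_i)/(e_-+\ell)$, where $\operatorname{med}$ is the median.

Suppose $\mathcal N(m_0,s_0^2)$ is within $0.01$ of the law of $\lambda_i$. Then $|m_0-\operatorname{med}(\lambda_i)|\le s_0$, and Borell's lemma gives $s_0\gtrsim\operatorname{sd}(\lambda_i)$. Fix $j$ large, and then $C_1$ large.

- If the domain ends at $0$ and $e_-\le C_1\ell$, then $m_0\lesssim C_1s_0$. The Gaussian law gives mass at least $c$ to the negative half-line.
- Otherwise $s_0\gtrsim\ell$, and the square-root behavior of $\rho$ gives $\gamma_{2j}-e_-\lesssim j^{2/3}\ell$. The Gaussian law gives mass at least $\exp(-Cj^{4/3})$ to $(\gamma_{2j},\infty)$. This is more than twice the bound (4.3).

In both cases $d_G\ge c$. ∎

### 4.3. Proof of Theorem 2.3

First suppose that $\Theta$ is bounded. The error in Theorem 2.1 then tends to zero. By Theorem 2.2 and (4.2), we may pass to a subsequence along which $\varsigma$ has a positive limit.

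Regard the kernel of $\sum_kQ_k$ as an operator, by splitting its four arguments into two nonempty groups. Its operator norm is $O(\max_ks_k^{-4})$, which tends to zero. Conditioning composes it with projections, so the same holds for $Q$. All nontrivial contractions of the kernel of $Q$ therefore tend to zero. By the fourth moment theorem and the product formula [22], $Q/\varsigma$ is asymptotically standard normal, and its Wick powers satisfy
$$Q^{\diamond r}=\varsigma^r\,\mathrm{He}_r(Q/\varsigma)+o_{L^2}(1).$$

Expand $\prod_k\varrho_k$ in elementary symmetric polynomials of the $\varrho_k-1$. The $r$th has squared norm at most $C^r/r!$. For fixed $r$ it equals $(\sum_kQ_k)^{\diamond r}/r!+o_{L^2}(1)$, since terms with a repeated index are negligible. Conditioning on $\mathbf Z$ commutes with Wick products. Hence $\mathcal R$ is bounded in $L^2$, and
$$\mathcal R-e^{Q-\varsigma^2/2}\to0\quad\text{in probability}.$$
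It follows that $d_{TV}(\mathbf X,\mathsf g)=\operatorname{erf}(\varsigma/\sqrt8)+o(1)$, and that $Q(\mathbf X)$ is asymptotically $\mathcal N(\varsigma^2,\varsigma^2)$.

No other sequence of Gaussian laws $\mathsf g'$ does better. If the Hellinger affinity of $\mathsf g'$ and $\mathsf g$ tends to zero, then $d_{TV}(\mathbf X,\mathsf g')\to1$, because $\mathcal R$ is bounded in $L^2$.

If the affinity is bounded below, the product formula shows that $d\mathsf g'/d\mathsf g$ is uniformly integrable. It also shows that its logarithm is a quadratic polynomial bounded in $L^2$. The contractions of this polynomial's kernels with the kernel of $Q$ tend to zero, which implies asymptotic independence [23]. So $Q$ is asymptotically $\mathcal N(0,\varsigma^2)$ under $\mathsf g'$. The event $\{Q>\varsigma^2/2\}$ gives the matching lower bound.

If $\Theta\to\infty$, apply this to initial segments of $I$ whose $\Theta$ is near an arbitrarily large constant. By (4.2), $d_G(I)\to1$, as claimed.

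Finally consider evenly spaced indices with $y<\infty$. Then $\log g_k\sim\log\nu_k\sim\log M$ uniformly in $k$. So $\Lambda_{kk}\sim\log M$ and $\mathbf\Lambda\ge(1-o(1))(\log M)\,\mathbf I$. These give
$$\sum_l\big((\mathbf\Lambda^{-1})_{kl}\big)^4\sim\log^{-4}M,\qquad\text{and so}\qquad\varsigma^2\to6c_\beta^2y.$$
The case $y=\infty$ follows by passing to sparser subsets. ∎

## 5. Results for Wishart matrices

The complex uncorrelated Wishart matrix with $n\ge M$ degrees of freedom is case 2 with $\beta=2$ and $A=(n-M)/2$, up to scale. In its usual normalization,
$$e_\pm=(\sqrt n\pm\sqrt M)^2,\qquad \rho(x)=\frac{\sqrt{(x-e_-)(e_+-x)}}{2\pi x},\qquad 4\pi\nu(x)=\frac{\big((x-e_-)(e_+-x)\big)^{3/2}}{x\sqrt{nM}}.$$
For the real matrix with $n\ge M+1$, take $\beta=1$ and replace $n$ by $n-1$. The three theorems hold uniformly in $n$.

### 5.1. Examples

For $\beta=2$ we have $c_2=\frac14\sum_{k\ge2}(k-1)k^{-4}\approx0.0299$. The limiting distance for $y\log^4M$ evenly spaced indices is approximately $\operatorname{erf}(0.0259\sqrt y)$, which reaches $0.1$ near $y=12$. In general $c_\beta=c_{4/\beta}$, so real and quaternion matrices have the same transition profile.

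As a check on the constants, take $\beta=2$ and two indices at distance $d$, with $1\ll d\ll\hat\imath$. In the law $\mathbf G+\boldsymbol\xi$, the difference of the two coordinates has variance
$$\pi^{-2}\big(\log(2\pi d)+\gamma_E+1\big)-\tfrac16+o(1),$$
where $\gamma_E$ is Euler's constant. This is the number variance minus $1/6$, in agreement with the relation found by French, Mello and Pandey [24].

## 6. Conclusions

For the classical ensembles with $\beta\ge1$ and nonnegative exponents, a sparse subset of the centered ordered eigenvalues is close in total variation to a Gaussian vector plus explicit independent variables. Each eigenvalue contributes a term of order $\log^{-4}g_k$ to the squared distance from the Gaussian laws, as long as the sum of these terms is small. This gives a necessary and sufficient condition for Gaussian approximation of an arbitrary subset.

The exponent $c$ in Theorem 2.1 is small and has not been optimized. The correlated and noncentral ensembles of [1], and the range $\beta<1$, are not covered.
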